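# Non-Adaptive Kernelized Normalizing Constant Estimation: Tight Rates, Chebyshev Designs, and the Value of a Second Batch

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how well $\int e^{-\lambda f(x)}dx$ can be estimated when all $T$ queries to $f$ are fixed in advance, for $f$ in a Matérn-$\nu$ *reproducing kernel Hilbert space* (RKHS) on $[0,1]^d$. The limits $\lambda\to0$ and $\lambda\to\infty$ correspond to *Bayesian quadrature* (BQ) and *Bayesian optimization* (BO), where adaptivity improves the worst-case error by at most logarithmic factors. We show that in between, it improves the error by a factor as large as $T$. We determine the non-adaptive minimax error up to constants for every $\lambda$, $\nu$ and $d$, with and without noise. A single design based on the Chebyshev density is optimal for all $\lambda$, whereas space-filling designs are polynomially suboptimal when $\nu>1$. We also find the price of querying adaptively before $\lambda$ is known. Under constant noise, uncertainty about $\lambda$ by a factor of two multiplies the required number of queries by $\Theta(\sqrt{\log\lambda})$.

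## 1 Introduction

*Normalizing constant* (NC) estimation is the task of computing $Z=\int_D e^{-\lambda f(x)}dx$ for an energy function $f$ and an inverse temperature $\lambda$. Cai and Scarlett (2024) studied it for black-box RKHS functions, and showed that it resembles BQ for small $\lambda$ and BO for large $\lambda$. Their algorithm has two batches. The first fits a surrogate $\mu$ by maximum variance sampling (MVS), and the second draws queries from the density proportional to $e^{-\lambda\mu}$.

It is not evident that the second batch is needed. Non-adaptive designs are optimal or nearly optimal for both BQ and BO, and MVS alone performs well in most of their experiments. Their lower bounds apply to all algorithms alike, and so cannot decide the matter.

In this paper, we examine the two things that the second batch relies on, namely the earlier observations and the value of $\lambda$, and we ask what it costs to choose the queries without each of them. The answers are expressed through one formula for the relative error:

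$$
\mathcal E_\lambda(K)=\lambda\Big(K\,T^{-\frac\nu d-1}+\sigma\sqrt{K/T}\Big). \tag{1}
$$

Here $\sigma^2$ is the noise variance. Informally, $K$ counts the disjoint regions that might hold the mass of $e^{-\lambda f}$, given what is known when the queries are chosen. It is capped at the effective dimension $N=\min\{T,(T/\sigma^2)^{d/(2\nu+d)}\}$. For $1\le\lambda\le N^{\nu/d}$, our findings are as follows (see also Table 1):

- For **non-adaptive** queries, $K=\lambda^{d/\min\{\nu,2\}}$, with an extra logarithmic factor at $\nu=2$. A Chebyshev design attains this without knowing $\lambda$.
- For **space-filling** queries, such as grids or uniform samples, $K=\lambda^{d/\min\{\nu,1\}}$, with an extra logarithmic factor at $\nu=1$.
- For **adaptive** queries chosen knowing only that $\lambda\in[\lambda_0,\lambda_1]$, the noise term has $K=1+\sqrt{\log(\lambda_1/\lambda_0)\log\lambda_1}$, and two batches suffice. A known $\lambda$ gives the baseline $K=1$.

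| Queries | $K$ | $\sigma=0$ | $\sigma=1$ |
|---|---|---|---|
| Adaptive, $\lambda$ known | $1$ | $\Theta(\lambda T^{-\frac\nu d-1})$ | $\Theta(\lambda T^{-\frac12})$ |
| Adaptive, only $[\lambda/2,\lambda]$ known | $\sqrt{\log\lambda}$ | $\Theta^*(\lambda T^{-\frac\nu d-1})$ | $\Theta(\lambda(\log\lambda)^{\frac14}T^{-\frac12})$ |
| Non-adaptive | $\lambda^{d/2}$ | $\Theta(\lambda^{1+\frac d2}T^{-\frac\nu d-1})$ | $\Theta(\lambda^{1+\frac d4}T^{-\frac12})$ |
| Space-filling | $\lambda^{d}$ | $\Theta(\lambda^{1+d}T^{-\frac\nu d-1})$ | $\Theta(\lambda^{1+\frac d2}T^{-\frac12})$ |

*Table 1: Minimax relative errors from Theorems 1–5, for $\nu>2$ and $2\le\lambda\le N^{1/d}$. The second row refers to the worst temperature in the interval, and $\Theta^*$ hides a factor of at most $\sqrt{\log\lambda}$.*

The exponents come from the narrowest well that $\lambda f$ can form. At an interior minimum the gradient vanishes, so however large $\nu>2$ is, the narrowest well has width of order $\lambda^{-1/2}$. At the boundary the gradient need not vanish, and the width can be $\lambda^{-1}$. A uniform design undersamples these boundary wells. The Chebyshev density gives both kinds of well a mass of order at least $\lambda^{-1/2}$ per coordinate, for every $\lambda$ at once.

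## 2 Related Work

**NC Estimation from Function Values.** Our setting is that of Cai and Scarlett (2024). Holzmüller and Bach (2025) treat noiseless $C^m$ functions and identify a quadrature regime and an optimization regime. They show that adaptivity does not help *deterministic* algorithms on that class. To our knowledge, the minimax error of randomized non-adaptive designs has not been studied.

**Adaptivity in BQ and BO.** The BQ rate $T^{-\nu/d-1}+\sigma T^{-1/2}$ does not require adaptivity (Bakhvalov 1959; Cai, Lam, and Scarlett 2023). The same holds for simple regret in noiseless BO (Bull 2011), and up to logarithmic factors in noisy BO (Scarlett, Bogunovic, and Cevher 2017; Vakili et al. 2021). Paquier et al. (2026) prove a sharp statement of this kind for smooth function minimization. Adaptivity does help on favorable optimization instances (Wang, Balakrishnan, and Singh 2018), but our gaps are in the worst case.

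**Integration Against an Unnormalized Density.** The closest precedent for our lower bound is Mathé and Novak (2007). They estimate the expectation of a separate integrand under a log-concave density whose logarithm is $\alpha$-Lipschitz. They prove a non-adaptive lower bound of order $\alpha^{d/2}T^{-1/2}$, which an adaptive Metropolis method beats. We borrow their idea of concentrating the density where the design is sparse; see Appendix C for the differences. Helin et al. (2023) and Qing, Moss, and Sachs (2026) study Gaussian process designs weighted by the target density.

**Unknown Temperature.** Sampling distributions that serve many temperatures are familiar in statistical physics (Hesselbo and Stinchcombe 1995). Ours is the normalized maximum of Shtarkov (1987). Our bound on its normalizer is analogous to the bound on cooling schedule length of Štefankovič, Vempala, and Vigoda (2009). That literature, including the recent optimal bounds of Guo et al. (2026), counts Gibbs samples rather than function values.

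## 3 Problem Setup

Let $D=[0,1]^d$, and let $\mathcal H^\nu(B)$ be the ball of radius $B$ in the RKHS of the Matérn kernel with smoothness $\nu>0$ and lengthscale $l$. Up to equivalence of norms, this RKHS consists of the restrictions to $D$ of the Sobolev space $H^s(\mathbb R^d)$, where $s=\nu+d/2$ (Wendland 2005, Ch. 10).

A possibly randomized algorithm makes at most $T$ queries and observes $y_t=f(x_t)+z_t$, with independent $z_t\sim\mathcal N(0,\sigma^2)$ and known $\sigma\in[0,\sqrt T]$. We write

$$
Z_\lambda(f)=\int_De^{-\lambda f},\qquad p_{\lambda,f}=\frac{e^{-\lambda f}}{Z_\lambda(f)},\qquad \epsilon_\lambda=\sup_{f\in\mathcal H^\nu(B)}\mathbb E\Big|\frac{\hat Z}{Z_\lambda(f)}-1\Big| .
$$

Only queries are counted, not computation. The symbols $\lesssim,\gtrsim,\asymp$ and the constants $c,C$ depend only on $(B,\nu,d,l)$, and on $A$ where it appears. Our bounds are thus uniform in $(T,\lambda,\sigma)$.

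Define

$$
N=\min\big\{T,(T/\sigma^2)^{\frac d{2\nu+d}}\big\}\in[1,T],\qquad\Lambda=N^{\nu/d},
$$

with $N=T$ when $\sigma=0$. For every $K>0$, the definition gives

$$
\sigma\sqrt{K/T}\le\sqrt{K/N}\,/\Lambda,\quad\text{with equality if }N<T. \tag{2}
$$

Hence for $1\le K\le N$, the noise term of (1) dominates when $N<T$, and in all cases

$$
\lambda KN^{-\frac\nu d-1}\le\mathcal E_\lambda(K),\qquad\lambda/\Lambda\le\mathcal E_\lambda(N)\le2\lambda/\Lambda. \tag{3}
$$

We consider three restrictions on the algorithm:

- It is *non-adaptive* if $(x_1,\dots,x_T)$ is drawn before any observation is made. The joint law is arbitrary and may depend on $\lambda$.
- It is *space-filling* if it is non-adaptive and every cube of volume $V\ge1/N$ receives at most $ATV$ queries in expectation, for a constant $A\ge1$.
- It is *blind on $[\lambda_0,\lambda_1]$* if it may be fully adaptive, but learns $\lambda\in[\lambda_0,\lambda_1]$ only after its last query. For $\lambda_0=\lambda_1$ this is no restriction.

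Uniform samples and quasi-uniform point sets are space-filling. The latter include the noiseless MVS points for sufficiently smooth Sobolev kernels (Wenzel, Santin, and Haasdonk 2021).

Finally, for $r\in\{1,2\}$, set $K_r(\lambda)=1$ if $\lambda\le1$, and otherwise

$$
K_r(\lambda)=\begin{cases}\lambda^{d/\min\{\nu,r\}},&\nu\ne r,\\ \big(\lambda\sqrt{\log(e\lambda)}\big)^{d/r},&\nu=r.\end{cases}
$$

We also set $K_*=1+\sqrt{\log(\lambda_1/\lambda_0)\log\lambda_1}$.

## 4 Lower Bounds

In this section, we give a lower bound for each of the three restrictions. The proofs, in Appendix A, also show that some $f$ incurs an error of the stated order with probability at least $1/16$.

**Theorem 1** *(Non-Adaptive Lower Bound).* For every $\lambda>0$, every non-adaptive algorithm satisfies
$$
\epsilon_\lambda\gtrsim\min\big\{1,\ \mathcal E_\lambda(\min\{K_2(\lambda),N\})\big\}.
$$

For small errors, $\epsilon_\lambda/\lambda$ is the error in the free energy $-\lambda^{-1}\log Z$, which moves from $\int f$ to $\min f$ as $\lambda$ grows. On this scale, Theorem 1 reads as follows:

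- For $\lambda\le1$, it gives the BQ rate $T^{-\nu/d-1}+\sigma T^{-1/2}$.
- As $K_2(\lambda)$ grows from $1$ to $N$, it degrades polynomially to the BO rate $1/\Lambda\asymp T^{-\nu/d}+(\sigma^2/T)^{\nu/(2\nu+d)}$.
- For $\nu>2$, the BO rate is reached at $\lambda=N^{2/d}$, long before the relative error becomes constant at $\lambda=\Lambda$.

**Theorem 2** *(Space-Filling Lower Bound).* For every $\lambda>0$, every space-filling algorithm satisfies
$$
\epsilon_\lambda\gtrsim\min\big\{1,\ \mathcal E_\lambda(\min\{K_1(\lambda),N\})\big\}.
$$

For $\nu>1$, the ratio $K_1/K_2$ grows polynomially in $\lambda$, and no choice of estimator removes this loss. The same argument shows how strongly an optimal design has to cluster.

**Corollary 1** *(Boundary Clustering).* Let $\nu>2$, $N<T$, and $C\le\lambda\le N^{1/d}$ for a sufficiently large $C$. A non-adaptive algorithm with $\epsilon_\lambda\le A\,\mathcal E_\lambda(K_2(\lambda))$ makes $\gtrsim T\lambda^{-d/2}$ queries in $[0,1/\lambda]^d$ in expectation.

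This cube has volume $\lambda^{-d}$, whereas its Chebyshev mass is of order $\lambda^{-d/2}$.

We next allow adaptivity and withhold $\lambda$.

**Theorem 3** *(Blind Lower Bound).* Let $1\le\lambda_0\le\lambda_1\le\Lambda$. For every algorithm that is blind on $[\lambda_0,\lambda_1]$, some $\lambda$ in this interval has
$$
\epsilon_\lambda\gtrsim\lambda\big(T^{-\frac\nu d-1}+\sigma\sqrt{K_*/T}\big).
$$

One might expect a design for $\lambda$ to serve equally well for $2\lambda$. Theorem 3 rules this out. The mass of a single function can move through order $\sqrt{\log\lambda}$ disjoint regions as $\lambda$ doubles.

## 5 Upper Bounds

All of our upper bounds use one estimator, run with different design densities $q$. Let $C_1$ be the constant in Lemma 5 below, and set
$$
n=\lfloor N/(2C_1+1)\rfloor,\qquad m=\lfloor T/N\rfloor .
$$
If $n=0$, no queries are made and we set $\hat Z_1=\hat Z_2=1$.

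> **Algorithm 1: One-batch estimation with a positive design density $q$**
>
> 1. Starting from $D$, split any dyadic cube $Q$ of side $w_Q$ into its $2^d$ children as long as $w_Q^{2\nu}\int_Q(q+1)>n^{-1-2\nu/d}$.
> 2. Place a regular interior grid of $\lceil s\rceil^d$ nodes in each final cube. Draw $x_1,\dots,x_n$ independently from $q$.
> 3. Query each node and each $x_i$ exactly $m$ times and average the results. Let $\bar y_i$ be the average at $x_i$.
> 4. On each cube, let $\mu$ be the tensor-product polynomial interpolant of the node averages.
> 5. Given $\lambda$, set $v=\lambda^2\sigma^2/m$ and compute
> $$\hat Z_1=\int_De^{-\lambda\mu},\qquad\hat Z_2=\hat Z_1+\frac1n\sum_{i=1}^n\frac{e^{-\lambda\bar y_i-v/2}-e^{-\lambda\mu(x_i)}}{q(x_i)}.$$

Step 1 is the partition of Birman and Solomyak (1967). Step 5 combines a classical control variate (Bakhvalov 1959) with the Gaussian bias correction used by Cai and Scarlett (2024). The queries depend on neither $f$ nor $\lambda$. Our main choice of $q$ is the Chebyshev density
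$$
q_{\rm Ch}(x)=\prod_{i=1}^d\frac1{\pi\sqrt{x_i(1-x_i)}},
$$
where $x_i$ here denotes the $i$-th coordinate of $x$.

**Theorem 4** *(One-Batch Upper Bound).* Run Algorithm 1 with $q=q_{\rm Ch}$ and set $r=2$, or with $q\equiv1$ and set $r=1$. If $\lambda>\Lambda$, output $0$. Otherwise, output $\hat Z_2$ if $K_r(\lambda)\le N$, and $\hat Z_1$ if not. Then for every $\lambda>0$,
$$
\epsilon_\lambda\lesssim\min\big\{1,\ \mathcal E_\lambda(\min\{K_r(\lambda),N\})\big\}.
$$
The design with $q\equiv1$ is space-filling for a suitable constant $A$.

Thus, Theorems 1 and 2 are tight, including the logarithmic factors at $\nu=2$ and $\nu=1$. With a second batch, we can learn $q$ from data.

> **Algorithm 2: Two-batch estimation, blind on $[\lambda_0,\lambda_1]$**
>
> 1. Run steps 1–4 of Algorithm 1 with $q\equiv1$, omitting the random points, to obtain a surrogate $\tilde\mu$. Write $\tilde p_\lambda=p_{\lambda,\tilde\mu}$.
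> 2. Set $\Sigma=\int_D\max_{\lambda\in[\lambda_0,\lambda_1]}\tilde p_\lambda$ and $q=\Sigma^{-1}\max_{\lambda\in[\lambda_0,\lambda_1]}\tilde p_\lambda$.
> 3. Run Algorithm 1 with this $q$ and fresh queries, and output $\hat Z_2$.

**Theorem 5** *(Two-Batch Upper Bound).* Let $1\le\lambda_0\le\lambda_1\le\Lambda$. Algorithm 2 satisfies $\epsilon_\lambda\lesssim\mathcal E_\lambda(K_*)$ for every $\lambda\in[\lambda_0,\lambda_1]$.

Comparing with Section 4 yields the following:

- For known $\lambda\le\Lambda$, the ratio of the non-adaptive to the adaptive minimax error is of order $\mathcal E_\lambda(\min\{K_2,N\})/\mathcal E_\lambda(1)$. In this range, batches beyond the second give no further gain.
- Without noise, this ratio is $\min\{K_2(\lambda),T\}$. At $\lambda=T^{\nu/d}$, one batch has error $\Theta(1)$, while two batches have error $\Theta(1/T)$.
- For $\sigma=1$, the ratio is of order $\sqrt{\min\{K_2(\lambda),N\}}$, which reaches $T^{d/(4\nu+2d)}$. In both cases, the largest ratio is the full ratio of the BO rate to the BQ rate.
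- Theorems 3 and 5 match when $K_*\lesssim1$ or $\sigma\ge\sqrt{K_*}\,T^{-\nu/d-1/2}$. For smaller noise they may differ, by a factor of at most $K_*\lesssim\log(eT)$.

## 6 Conclusion

We have determined the minimax error of non-adaptive NC estimation in the Matérn RKHS. For a fixed design, the free energy error passes gradually from the BQ rate to the BO rate as $\lambda$ grows. One round of feedback keeps it at the BQ rate throughout $\lambda\le\Lambda$. When feedback is unavailable and $\nu>1$, the design should cluster at the boundary.

We leave open the logarithmic gap for blind algorithms at very low noise. It would also be useful to know whether the Gaussian process posterior mean can replace our polynomial surrogate, and how the designs compare at small budgets, which we have not tested numerically.

# Appendix

We write $\|f\|$ for the RKHS norm and $|x|$ for the Euclidean norm. For $r\in\{1,2\}$, let $w_r=K_r(\lambda)^{-1/d}$, and define the increasing function $\phi_r$ on $(0,1]$ by
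$$
\phi_r(t)=t^{\min\{\nu,r\}}\ \ (\nu\ne r),\qquad\phi_r(t)=t^r\sqrt{\log(e/t)}\ \ (\nu=r).
$$
The definition of $K_r$ gives

$$
\phi_r(w_r)\asymp\min\{1,1/\lambda\},\qquad\lambda w_r^\nu\le1,\qquad w_2^2\le w_1\le w_2 . \tag{4}
$$

## A Proofs of Lower Bounds

### A.1 Function Class Construction

Our hard functions consist of a well, which concentrates the mass on a chosen cube, and small bumps inside that cube.

Fix a smooth nonzero $h:\mathbb R^d\to[0,1]$ supported in $(0,1)^d$, and let $h_Q$ be its copy rescaled to a cube $Q$. For cubes $Q_1,\dots,Q_M$ of side $u\le1$ with disjoint interiors, and $S_i\in\{0,1\}$,

$$
\Big\|\sum_iS_ih_{Q_i}\Big\|\lesssim\sqrt M\,u^{-\nu}. \tag{5}
$$

Indeed, for $k=0$ and $k=\lceil s\rceil$, disjointness bounds the $H^k$ norm by $C\sqrt Mu^{d/2-k}$. Hölder's inequality on the Fourier side then gives the same bound for $k=s$. Likewise, $\|\chi((\cdot-x_0)/u)\|\lesssim u^{-\nu}$ for any fixed Schwartz function $\chi$.

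**Lemma 1** *(Wells).* Let $Q\subseteq D$ be a cube of side $w$. Suppose that either (i) $w\ge w_2$, or (ii) $Q=[0,w]^d$ and $w\ge w_1$. Then some $f_0$ with $\|f_0\|\le B/2$ has $p_{\lambda,f_0}\gtrsim w^{-d}$ on $Q$.

*Proof.* If $\lambda\le1$, then $w=1$ and we take $f_0=0$. Let $\lambda>1$. In case (i), set $r=2$ and pick any $x_0\in Q$. In case (ii), set $r=1$ and $x_0=0$. Write $\rho=|x-x_0|$ and $a=\min\{\nu,1\}/2$.

We construct $U$ with $\|U\|\lesssim1/\phi_r(w)$ such that $\bar U=U-U(x_0)$ satisfies

$$
\bar U\ge0\ \text{on }D,\qquad\bar U\lesssim1\ \text{on }Q,\qquad\bar U(x)\gtrsim(\rho/w)^a\ \text{for }x\in D,\ \rho\ge w. \tag{6}
$$

This suffices. By (4), $f_0=cU/\lambda$ has norm at most $B/2$ for a small constant $c$. By (6), $\int_De^{-c\bar U}\lesssim w^d$, while $e^{-c\bar U}\gtrsim1$ on $Q$. Below, $\psi(x)=e^{-|x|^2}$.

*Case $\nu<r$.* Take
$$
U(x)=-\sum_{j\ge0:\,2^jw\le1}2^{j\nu/2}\,\psi\Big(\frac{x-x_0}{2^jw}\Big).
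$$
Then $\|U\|\lesssim\sum_j2^{j\nu/2}(2^jw)^{-\nu}\lesssim w^{-\nu}$. Every term contributes nonnegatively to $\bar U$, and $\bar U\le\sum_j2^{j\nu/2}4^{-j}(\rho/w)^2\lesssim(\rho/w)^2$. For $w\le\rho\le\sqrt d$, the largest $j$ with $2^jw\le\min\{1,\rho\}$ contributes at least $(1-e^{-1})2^{j\nu/2}\gtrsim(\rho/w)^{\nu/2}$. This proves (6).

*Case $\nu\ge r$.* Let $\chi_2=-\psi$ and $\chi_1(x)=(x_1+\dots+x_d)\psi(x)$. Let $J=1$ if $\nu>r$, and $J=1+\lfloor\log_4(1/w)\rfloor$ if $\nu=r$. Take
$$
U=\frac1{Jw^r}\sum_{j=0}^{J-1}u_j,\qquad u_j(x)=2^{-jr}\chi_r\big(2^j(x-x_0)\big).
$$
The norm bound is immediate if $\nu>r$. If $\nu=r$, then for $i\le j$,
$$
|\langle u_i,u_j\rangle_{H^s}|\lesssim2^{-(i+j)(\nu+d)}\|\hat\chi_r\|_\infty\int(1+|\omega|^2)^s|\hat\chi_r(2^{-i}\omega)|\,d\omega\lesssim2^{-(j-i)(\nu+d)}.
$$
Hence $\|\sum_ju_j\|\lesssim\sqrt J$, and $\|U\|\lesssim1/(w^r\sqrt J)\asymp1/\phi_r(w)$.

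On $D$ we have $0\le u_j(x)-u_j(x_0)\lesssim\rho^r$, and this difference is $\gtrsim\rho^r$ whenever $2^j\rho\le\sqrt d$. Thus $0\le\bar U\lesssim(\rho/w)^r$, with a matching lower bound if $J=1$ or $\rho\le\sqrt w$. If $\rho>\sqrt w$, then $J\lesssim w^{-1/4}\le(\rho/w)^{1/2}$, so the term $j=0$ alone gives $\bar U\gtrsim(\rho/w)^{r-1/2}$. This proves (6). ∎

For Theorem 3, we need one function whose mass visits many cubes as $\lambda$ varies.

**Lemma 2** *(Staircase).* Let $1\le\lambda_0\le\lambda_1$, with $K_*$ above a sufficiently large constant. Then there are a function $f_0$ with $\|f_0\|\le B/2$, an integer $L\asymp K_*$, disjoint cubes $Q_1,\dots,Q_L\subseteq D$, and $\beta_1,\dots,\beta_L\in[\lambda_0,\lambda_1]$, such that for each $k$,
$$
p_{\beta_k,f_0}\gtrsim w_{Q_k}^{-d}\ \text{on }Q_k,\qquad\beta_kw_{Q_k}^\nu\gtrsim1 .
$$

*Proof.* Write $\alpha=\log(\lambda_1/\lambda_0)$ and $\gamma=\log\lambda_1$, so that $0<\alpha\le\gamma$ and $\gamma$ is large. With $\kappa=\min\{\frac12,\frac1{8\nu}\}$, set
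$$
\delta=\sqrt{\alpha/\gamma},\quad\tau=2d/\delta,\quad L=\lfloor\kappa\sqrt{\alpha\gamma}\rfloor,\quad\beta_i=\lambda_1e^{-(L-i)\delta},\quad t_i=e^{-i\tau/d}.
$$
From $\delta\le1$, $L\delta\le\alpha/2$ and $L/\delta\le\kappa\gamma$, we obtain for $1\le i\le L$ that
$$
\sqrt{\lambda_0\lambda_1}\le\beta_i\le\lambda_1,\qquad t_i^\nu\ge\lambda_1^{-1/4},\qquad t_i<t_{i-1}/4,\qquad L\tau\le d\gamma .
$$
Fix a smooth $\theta:\mathbb R^d\to[0,1]$ that equals $1$ on $[0,\frac12]^d$ and is supported in $(-1,1)^d$. Define
$$
f_0(x)=-\sum_{i=1}^L\frac\tau{\beta_i}\theta(x/t_i),\qquad Q_i=[t_i/4,t_i/2]^d .
$$
Then $\|f_0\|\lesssim\gamma\lambda_1^{-1/4}$, which is at most $B/2$ for large $\gamma$. The cubes are disjoint, and $\beta_it_i^\nu\ge1$.

Let $E_i=\sum_{j=1}^i\tau/\beta_j$. Partition $D$ into $R_i=[0,t_i]^d\setminus[0,t_{i+1}]^d$ for $0\le i<L$, and $R_L=[0,t_L]^d$. We have $-f_0\le E_i$ on $R_i$, with equality on $Q_i$. Hence $Z_{\beta_k}(f_0)\le\sum_{i=0}^LW_i$, where $W_i=e^{\beta_kE_i-i\tau}$.

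The quantity $\log(W_i/W_{i-1})=\tau(e^{(k-i)\delta}-1)$ is at least $2d$ for $i<k$, zero for $i=k$, and at most $-d$ for $i>k$. Therefore $\sum_iW_i\lesssim W_k=t_k^de^{\beta_kE_k}$, which gives $p_{\beta_k,f_0}\gtrsim t_k^{-d}$ on $Q_k$. ∎

### A.2 Relating Estimation Error to Local Query Counts

The next lemma localizes the standard two-point and random-bump arguments (Bakhvalov 1959; Cai, Lam, and Scarlett 2023).

**Lemma 3** *(Local Lower Bound).* Suppose that $\|f_0\|\le B/2$, and that $p_{\lambda,f_0}\gtrsim w^{-d}$ on a cube $Q\subseteq D$ of side $w$. For a possibly adaptive algorithm, let $n_Q$ be the number of queries in the interior of $Q$.

- (a) If $\mathbb E\,n_Q\le n$ under $f_0$, then $\epsilon_\lambda\gtrsim\min\{1,\lambda w^\nu,\lambda\sigma/\sqrt n\}$.
- (b) If $n\ge1$ and $\mathbb E\,n_Q\le n$ under every $f\in\mathcal H^\nu(B)$, then $\epsilon_\lambda\gtrsim\min\{n^{-1/2},\lambda w^\nu n^{-\nu/d-1}\}$.

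*Proof.* For $0\le g\le1/\lambda$ supported in $Q$,

$$
\frac{Z_\lambda(f_0-g)}{Z_\lambda(f_0)}=1+\int p_{\lambda,f_0}(e^{\lambda g}-1)\in\Big[1+c\lambda w^{-d}\!\int g,\ e\Big]. \tag{7}
$$

It therefore suffices to lower bound the absolute error in units of $Z_\lambda(f_0)$.

(a) We may assume $\sigma>0$. Let $\eta=\min\{1/\lambda,cw^\nu,\sigma/\sqrt n\}$ and $f_1=f_0-\eta h_Q$. By (5), $f_1\in\mathcal H^\nu(B)$ for small $c$. By the chain rule, the KL divergence of the transcript law under $f_0$ relative to that under $f_1$ is at most $n\eta^2/(2\sigma^2)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The two normalizing constants differ by $\gtrsim\lambda\eta$ units by (7). Under one of the two functions, the error is thus $\gtrsim\lambda\eta$ with probability at least $1/4$.

(b) Split $Q$ into $M$ equal subcubes $Q_i$, with $8n\le M\lesssim n$. Let $\eta=\min\{1/\lambda,cw^\nu M^{-\nu/d-1/2}\}$ and $f=f_0-\eta\sum_iS_ih_{Q_i}$, where the $S_i$ are independent fair bits. By (5), $f\in\mathcal H^\nu(B)$. By (7) and disjointness,
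$$
Z_\lambda(f)/Z_\lambda(f_0)=1+\sum_iS_ia_i,\qquad\text{with deterministic }a_i\gtrsim\lambda\eta/M .
$$
Reveal $S_i$ whenever the interior of $Q_i$ is queried. By Markov's inequality, at least $M/2$ bits stay hidden with probability at least $3/4$. Given the transcript, the revealed bits and the algorithm's randomness, the hidden bits remain independent and fair.

Under this conditioning, $W=\sum_{i\text{ hidden}}(S_i-\frac12)a_i$ is symmetric and has $\mathbb EW^4\le3(\mathbb EW^2)^2$. The Paley–Zygmund inequality gives $\mathbb P(W^2\ge\frac14\mathbb EW^2)\ge3/16$. By symmetry, any fixed guess of $W$ errs by at least $\frac12\sqrt{\mathbb EW^2}$ with probability at least $3/32$. Overall, the error is $\gtrsim\lambda\eta/\sqrt M$ with probability at least $9/128$, and the same then holds for some fixed choice of bits. ∎

### A.3 Unified Proof of Theorem 1 and Theorem 2

Let $r=2$ for Theorem 1 and $r=1$ for Theorem 2. Set $K=\min\{K_r,N\}$ and $w=1/\lfloor K^{1/d}\rfloor$. Then $w\asymp K^{-1/d}$, $w\ge w_r$ and $w^d\ge1/N$.

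For Theorem 1, split $D$ into $w^{-d}$ cubes of side $w$. The law of the queries does not depend on $f$, so some cube $Q$ has $\mathbb E\,n_Q\le n:=Tw^d$ under every $f$. For Theorem 2, the same holds for $Q=[0,w]^d$ with $n:=ATw^d$. In both cases $1\le n\asymp T/K$, and Lemma 1 supplies a well on $Q$.

By (2), $\sigma/\sqrt n\lesssim1/\Lambda\le w^\nu$. Lemma 3(a) therefore gives
$$
\epsilon_\lambda\gtrsim\min\{1,\lambda\sigma\sqrt{K/T}\}.
$$
If $N<T$, the noise term dominates in (1), and we are done.

If $N=T$, we also apply Lemma 3(b), noting that $w^\nu n^{-\nu/d-1}\asymp KT^{-\nu/d-1}$. There are two cases:

- If $K=T$, then $n\asymp1$, so $\epsilon_\lambda\gtrsim\min\{1,\lambda KT^{-\nu/d-1}\}$.
- If $K=K_r$, then $\lambda w^\nu\lesssim1$ by (4), so $\lambda w^\nu n^{-\nu/d-1}\lesssim n^{-1/2}$ and $\epsilon_\lambda\gtrsim\lambda KT^{-\nu/d-1}$.

Taking the larger of the bounds from (a) and (b) proves both theorems. ∎

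**Proof of Corollary 1.** Let $n$ be the expected number of queries in $[0,1/\lambda]^d$. Apply Lemmas 1(ii) and 3(a) with $w=w_1=1/\lambda$. Together with the assumed error bound and (2), they give
$$
\min\{\lambda^{-\nu},\sigma/\sqrt n\}\lesssim\sigma\lambda^{d/4}/\sqrt T=\lambda^{d/4}N^{-\frac12-\frac\nu d}\le\lambda^{-\nu-d/4}.
$$
For large $\lambda$, the minimum must therefore be $\sigma/\sqrt n$. The first inequality then gives $n\gtrsim T\lambda^{-d/2}$. ∎

### A.4 Proof of Theorem 3

Apply Lemma 3 with $f_0=0$, $Q=D$ and $n=T$. By (2) and $\Lambda\le T^{\nu/d}$, this gives $\epsilon_\lambda\gtrsim\mathcal E_\lambda(1)$ at every $\lambda\le\Lambda$. It remains to find one $\lambda$ with $\epsilon_\lambda\gtrsim\lambda\sigma\sqrt{K_*/T}$, and we may assume that $K_*$ is large.

Take $f_0$ from Lemma 2. Since the algorithm is blind, the law of its queries under $f_0$ does not depend on $\lambda$. Some $Q_k$ thus receives at most $T/L$ queries in expectation. Lemma 3(a) at $\lambda=\beta_k$ gives
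$$
\epsilon_\lambda\gtrsim\min\{1,\lambda\sigma\sqrt{L/T}\}.
$$
By (2), the second entry is at most $\sqrt{L/N}$, which is $\lesssim1$ because $L\asymp K_*\le1+\log\Lambda\lesssim N$. The minimum is therefore of the order of its second entry. ∎

## B Proofs of Upper Bounds

### B.1 An Envelope for All Gibbs Densities

**Lemma 4** *(Envelope).* For all $\lambda>0$ and $f\in\mathcal H^\nu(B)$,
$$
p_{\lambda,f}\lesssim\min\{K_1(\lambda),\ K_2(\lambda)\,q_{\rm Ch}\}\quad\text{on }D.
$$

*Proof.* Extend $f$ to $\mathbb R^d$ with $\|f\|_{H^s}\lesssim1$. Write
$$
\Delta_u^1f(x)=f(x+u)-f(x),\qquad\Delta_u^2f(x)=f(x+u)-2f(x)+f(x-u).
$$
For $|u|_\infty\le t\le1$, Fourier inversion and the Cauchy–Schwarz inequality give
$$
|\Delta_u^rf(x)|^2\lesssim\int\frac{\min\{1,t|\omega|\}^{2r}}{(1+|\omega|^2)^s}d\omega\lesssim t^{2r}\Big(1+\int_1^{1/t}y^{2r-2\nu-1}dy\Big)+t^{2\nu}\lesssim\phi_r(t)^2 .
$$
By (4), $\lambda|\Delta_u^rf|\lesssim1$ whenever $|u|_\infty\le w_r$.

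Fix $x\in D$, and let $x'$ be its projection onto $[w_1/2,1-w_1/2]^d$. For each coordinate, set
$$
\delta_i=\min\{x_i,1-x_i\},\qquad\rho_i=\min\big\{w_2,\max\{\delta_i,w_1/2\}\big\}.
$$
The symmetric box $R=\prod_i[-\rho_i,\rho_i]$ satisfies $x'+R\subseteq D$. Hence
$$
Z_\lambda(f)\ge\int_R\frac{e^{-\lambda f(x'+u)}+e^{-\lambda f(x'-u)}}2\,du\gtrsim e^{-\lambda f(x')}\prod_i\rho_i\gtrsim e^{-\lambda f(x)}\prod_i\rho_i .
$$
The second step uses the AM–GM inequality and the bound on $\Delta^2$, and the third uses the bound on $\Delta^1$. Thus $p_{\lambda,f}(x)\lesssim\prod_i\rho_i^{-1}$.

By (4), $\rho_i\ge w_1/2$, which gives the bound $K_1$. Also by (4),
$$
\max\{\delta_i,w_1/2\}\ge\sqrt{\delta_iw_1/2}\ge w_2\sqrt{\delta_i/2}.
$$
So $\rho_i\ge w_2\sqrt{x_i(1-x_i)/2}$, which gives the bound $K_2q_{\rm Ch}$. ∎

### B.2 Deriving the Variance of the Estimator

We use a standard consequence of the Sobolev embedding and the Bramble–Hilbert lemma, valid also for fractional $s>d/2$ (Dupont and Scott 1980). The tensor-product interpolant $I_Qf$ on the grid of step 2 satisfies

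$$
\|I_Qf-f\|_{L^\infty(Q)}\lesssim w_Q^{\nu}\,|f|_{H^s(Q)}, \tag{8}
$$

where $|\cdot|_{H^s(Q)}$ is the Sobolev–Slobodeckij seminorm. For cubes with disjoint interiors, the definition of this seminorm gives $\sum_Q|f|^2_{H^s(Q)}\lesssim\|f\|^2$.

**Lemma 5** *(Surrogate; after Birman and Solomyak 1967).* For any density $q$ and any $n\ge1$, Algorithm 1 uses at most $C_1n$ nodes, where $C_1$ depends only on $(\nu,d)$. For $f\in\mathcal H^\nu(B)$, the error $\mu(x)-f(x)$ is Gaussian with variance $\lesssim\sigma^2/m$, and its mean $b(x)$ satisfies
$$
\|b\|_\infty\lesssim n^{-\nu/d},\qquad\int_Db^2q\lesssim n^{-1-2\nu/d}.
$$

*Proof.* Since $\int_D(q+1)=2$, the number of cubes of side $2^{-j}$ that get split is at most $\min\{2^{jd},2n^{1+2\nu/d}4^{-j\nu}\}$. The sum over $j$ is $\lesssim n$, which bounds the number of nodes.

Every final cube has $w_Q^{2\nu+d}\le n^{-1-2\nu/d}$ and $w_Q^{2\nu}\int_Qq\le n^{-1-2\nu/d}$. With (8), the first inequality bounds $\|b\|_\infty$. The second gives $\int b^2q\lesssim n^{-1-2\nu/d}\sum_Q|f|^2_{H^s(Q)}$.

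Finally, $\mu(x)$ is a linear combination of $\lceil s\rceil^d$ node averages with bounded coefficients. ∎

Both algorithms therefore make at most $(2C_1+1)nm\le T$ queries.

From now on, let $\lambda\le\Lambda$. If $n=0$, then $N\asymp1$, and the output $1$ has error $\lesssim\lambda\lesssim\mathcal E_\lambda(1)$ by (3). We may thus assume $n\ge1$. Then $n\asymp N$ and $nm\asymp T$, and (2) and Lemma 5 give

$$
\sqrt v+\lambda\|b\|_\infty\lesssim\lambda/\Lambda\le1. \tag{9}
$$

Moreover, by (3),

$$
\frac{vK}n+\lambda^2K^2n^{-2-2\nu/d}\lesssim\mathcal E_\lambda(K)^2\qquad\text{for }1\le K\lesssim N. \tag{10}
$$

We also use that, since $|e^X-1|\le|X|e^{|X|}$, a Gaussian $X$ with bounded mean and variance satisfies

$$
\big(\mathbb E|e^X-1|^4\big)^{1/4}\lesssim|\mathbb EX|+\sqrt{\operatorname{Var}X}. \tag{11}
$$

**Lemma 6** *(Error for a General Design).* Write $p=p_{\lambda,f}$ and $Z=Z_\lambda(f)$. For any positive density $q$, we have $\mathbb E|\hat Z_1/Z-1|\lesssim\lambda/\Lambda$. In addition, for any $K\ge1$,
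$$
\mathbb E\Big(\frac{\hat Z_2}Z-1\Big)^2\lesssim\frac{vK}n+\lambda^2K^2n^{-2-2\nu/d}+\frac1n\int_{\{p>Kq\}}\frac{p^2}q .
$$

*Proof.* Let $\zeta=\lambda(\mu-f)$. Then $\hat Z_1/Z-1=\int p(e^{-\zeta}-1)$, so the first claim follows from Lemma 5, (9) and (11).

Let $\xi_i=\lambda(\bar y_i-f(x_i))\sim\mathcal N(0,v)$. Then
$$
\frac{\hat Z_2}Z=\int pe^{-\zeta}+\frac1n\sum_{i=1}^n\frac{p(x_i)}{q(x_i)}\big(e^{-\xi_i-v/2}-e^{-\zeta(x_i)}\big).
$$
Given $\mu$, the summands are independent with mean $1-\int pe^{-\zeta}$, so $\hat Z_2/Z$ has conditional mean $1$. We bound the conditional variance by the second moment, average over $\mu$, and apply (11) to both exponentials. This gives
$$
\mathbb E\Big(\frac{\hat Z_2}Z-1\Big)^2\lesssim\frac1n\int\frac{p^2}q\,(v+\lambda^2b^2).
$$
On $\{p\le Kq\}$, use $p^2/q\le Kp$ for the term with $v$. For the term with $b$, use $p^2/q\le K^2q$ and Lemma 5. On $\{p>Kq\}$, use $v+\lambda^2b^2\lesssim1$. ∎

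### B.3 One-Batch Upper Bound (Proof of Theorem 4)

There are three cases:

- If $\lambda>\Lambda$, the output $0$ has error $1$. This is the claimed bound, since $K_r\ge\lambda^{d/\nu}>N$ and $\mathcal E_\lambda(N)\ge1$.
- If $\lambda\le\Lambda$ and $K_r>N$, Lemma 6 and (3) bound the error of $\hat Z_1$ by $C\mathcal E_\lambda(N)$.
- If $\lambda\le\Lambda$ and $K_r\le N$, Lemma 4 shows that $\{p>Kq\}$ is empty for $K=CK_r$. Lemma 6 and (10) then bound the error of $\hat Z_2$ by $C\mathcal E_\lambda(K_r)$.

For $q\equiv1$, step 1 produces a uniform grid of $\asymp N$ cubes. A cube of volume $V\ge1/N$ meets $\lesssim NV$ of them, and it contains at most $nV$ of the random points in expectation. It therefore receives $\lesssim mNV\le TV$ queries in expectation, so the design is space-filling. ∎

### B.4 Two-Batch Upper Bound (Proof of Theorem 5)

**Lemma 7** *(Envelope over Temperatures).* For any bounded measurable $g$ on $D$, with $\pi_\lambda=p_{\lambda,g}$,
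$$
\int_D\max_{\lambda\in[\lambda_0,\lambda_1]}\pi_\lambda\le1+\Big(\log\frac{\lambda_1}{\lambda_0}\cdot\log\int_D\pi_{\lambda_1}^2\Big)^{1/2}.
$$

*Proof.* Let $V(\lambda)$ be the variance of $g$ under $\pi_\lambda$. Since $\partial_\lambda\pi_\lambda=-(g-\int g\pi_\lambda)\pi_\lambda$, we have $\int|\partial_\lambda\pi_\lambda|\le\sqrt{V(\lambda)}$. The left-hand side is thus at most
$$
1+\int_{\lambda_0}^{\lambda_1}\sqrt{V(\lambda)}\,d\lambda\le1+\Big(\log\frac{\lambda_1}{\lambda_0}\cdot\int_{\lambda_0}^{\lambda_1}\lambda V(\lambda)\,d\lambda\Big)^{1/2}.
$$
The function $H(\lambda)=\int\pi_\lambda\log\pi_\lambda$ has derivative $\lambda V(\lambda)$. Jensen's inequality gives $H(\lambda_0)\ge0$ and $H(\lambda_1)\le\log\int\pi_{\lambda_1}^2$. ∎

**Comparing the true and fitted densities.** Fix $\lambda\in[\lambda_0,\lambda_1]$, and write $p=p_{\lambda,f}$ and $\tilde p=\tilde p_\lambda$. Let $\zeta=\lambda(\tilde\mu-f)$ and $\xi=\zeta-\mathbb E\zeta$. By Lemma 5 and (9), $|\mathbb E\zeta|\lesssim1$, and $\xi$ is a centered Gaussian process with variance $\lesssim v$. For a constant $C_0\ge1$, we therefore have

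$$
\frac{p(x)}{\tilde p(x)}=\int p(y)e^{\zeta(x)-\zeta(y)}dy\le C_0G(x),\qquad G(x):=\int p(y)e^{\xi(x)-\xi(y)}dy. \tag{12}
$$

By Minkowski's inequality and (11), $\mathbb E(G(x)-1)^4\lesssim v^2$. In the other direction, Jensen's inequality gives $\tilde p(x)/p(x)\le\int p(y)e^{\zeta(y)-\zeta(x)}dy$, so $\mathbb E\,\tilde p(x)^2\lesssim p(x)^2$.

**Bounding $\Sigma$.** The last estimate at $\lambda=\lambda_1$, together with Lemma 4, gives $\mathbb E\int\tilde p_{\lambda_1}^2\lesssim K_1(\lambda_1)$. By Lemma 7 and concavity of the logarithm,

$$
\mathbb E\,\Sigma^2\le2+2\log(\lambda_1/\lambda_0)\log\big(CK_1(\lambda_1)\big)\lesssim K_*^2 . \tag{13}
$$

The last step uses $\log K_1(\lambda_1)\lesssim\log\lambda_1$ and $\log(\lambda_1/\lambda_0)\le K_*$.

**Bounding the error.** Condition on the first batch, and apply Lemma 6 with $K=2C_0\Sigma$. Since $q\ge\tilde p/\Sigma$, (12) shows that $G>2$ on $\{p>Kq\}$. On this set, $G\le2(G-1)^2$, and hence
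$$
p^2/q\le C_0\Sigma\,pG\le2C_0\Sigma\,p\,(G-1)^2 .
$$
By the Cauchy–Schwarz inequality and (13), $\mathbb E[\Sigma(G(x)-1)^2]\lesssim K_*v$ for every $x$. Averaging the bound of Lemma 6 over the first batch now gives
$$
\mathbb E\Big(\frac{\hat Z_2}Z-1\Big)^2\lesssim\frac{vK_*}n+\lambda^2K_*^2n^{-2-2\nu/d}.
$$
Since $K_*\le1+\log\Lambda\lesssim N$, the theorem follows from (10). ∎

## C Further Comparison to Existing Work

- The lower bounds of Cai and Scarlett (2024) have the form $\mathcal E_\lambda(1)$. Their bumps sit on a flat background, which is the case $f_0=0$, $Q=D$ of Lemma 3. That construction is equally hard for adaptive and non-adaptive algorithms. Our separations come from the backgrounds in Lemmas 1 and 2.
- Their two-batch bound is $O(\lambda T^{-\nu/d-1/2})$ without noise, and its noisy analysis needs $\lambda\sigma=O(1)$. Measuring the adaptivity gap up to constants needs the sharper baseline in Theorem 5. There, the weighted $L^2$ bound of Lemma 5 saves a factor $\sqrt T$, and repeated queries remove the condition on $\lambda\sigma$.
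- In Mathé and Novak (2007), the error comes from a separate integrand with no smoothness, and the density is log-Lipschitz. The factor $\alpha^{d/2}$ in their bound parallels $\sqrt{K_1}$ for $\nu>1$. In our problem, the well and the perturbation share one RKHS norm budget. Smoothness beyond Lipschitz then separates interior wells from boundary wells, which produces both the saturation at $\nu=2$ and the need for a non-uniform design.
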